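\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\fK}{\mathfrak K}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dN}{\cdot d\widetilde N}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Open-loop Nash equilibria of linear-quadratic games with Markovian jumps
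in infinite horizon: existence and multiplicity by linear matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a two-person non-zero-sum linear-quadratic (LQ) differential game with Markovian jumps in infinite horizon has an open-loop Nash equilibrium. Brownian noise and indefinite weights are allowed. We assume that each player can stabilize the system alone and that each cost is convex in that player's control. An equilibrium exists for all initial values and all square-integrable inhomogeneous terms if and only if one explicit linear matrix inequality (LMI) is feasible. In that case the inertia of any solution of the LMI decides uniqueness, and if the chain has at least two states, the only alternative to uniqueness is an infinite-dimensional family of equilibria. The maximal solution of a second LMI identifies the initial values at which the homogeneous game has an equilibrium. When the equilibrium is unique for all data, it also solves the non-symmetric coupled algebraic Riccati equations (CAREs). The criteria are proved for general linear forward-backward stochastic differential equations (FBSDEs) with regime-dependent coefficients. Scalar examples show that switching alone can destroy either uniqueness or existence.
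\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\alpha$ be an irreducible continuous-time Markov chain on $\cS=\{1,\dots,L\}$ with generator $(\pi_{ij})$, and let $W$ be an independent scalar Brownian motion. We work on their canonical space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, with the augmented natural filtration and a deterministic initial regime $\alpha_0=i$. Write $\LF$ for the Hilbert space of progressively measurable processes, of the dimension required by the context, with $\|\varphi\|^2=\E\int_0^\infty|\varphi|^2dt<\infty$. Its inner product is $\ip{\cdot}{\cdot}_2$. The symmetric $n\times n$ matrices are denoted by $\Sym^n$, and the families $(\Lambda(i))_{i\in\cS}$ with values in a space $\mathbb B$ by $\cD(\mathbb B)$.

Two players choose $u_k\in\LF(\R^{p_k})$, $k=1,2$, and steer the $\R^n$-valued state
\begin{equation}\label{state}
\left\{\begin{aligned}
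dX&=[A(\alpha)X+B_1(\alpha)u_1+B_2(\alpha)u_2+b]\,dt\\
&\quad+[C(\alpha)X+D_1(\alpha)u_1+D_2(\alpha)u_2+\sigma]\,dW,\\
X(0)&=x,\qquad \alpha_0=i.
\end{aligned}\right.
\end{equation}
With $\chi=(X,u_1,u_2)$, Player $k$ pays
\begin{equation}\label{cost}
J_k(x,i;u_1,u_2)=\E\int_0^\infty\left[\left\langle
\begin{pmatrix}Q^k&S_1^{k\top}&S_2^{k\top}\\ S_1^k&R^k_{11}&R^k_{12}\\ S_2^k&R^k_{21}&R^k_{22}\end{pmatrix}\!(\alpha)\,\chi,\chi\right\rangle
+2\left\langle\begin{pmatrix}q^k\\ \rho^k_1\\ \rho^k_2\end{pmatrix},\chi\right\rangle\right]dt .
\end{equation}
The weight matrices are symmetric, and the inhomogeneous terms $b,\sigma,q^k,\rho^k_l$ belong to $\LF$. A pair $u=(u_1,u_2)$ is \emph{admissible} if $X\in\LF$.

\medskip\noindent\textbf{Problem (M-GLQ).} Given $(x,i)$, find an admissible pair from which neither player can lower their own cost by an admissible change of their own control process.

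\medskip\noindent Such a pair is an \emph{open-loop Nash equilibrium}. When the inhomogeneous terms vanish we write Problem (M-GLQ)$^0$ and $J^0_k$. We also allow $W$ to be absent. Then $\mathbb F$ is generated by $\alpha$, and every term, variable and matrix block attached to $W$ is deleted. This is the model of Wu, Li and Zhang \cite{WLZ}. Our statements and proofs cover both cases.

A pair $[A,C]$ is \emph{$L^2$-stable} if the solution of $dX=A(\alpha)X\,dt+C(\alpha)X\,dW$ lies in $\LF$ for every $(x,i)$. The results on the game use two assumptions.

\medskip\noindent\textbf{(H1)} For $k=1,2$ there is $\Theta_k\in\cD(\R^{p_k\times n})$ such that $[A+B_k\Theta_k,C+D_k\Theta_k]$ is $L^2$-stable.

\smallskip\noindent\textbf{(H2)} For all $i$, $J_1^0(0,i;v_1,0)\ge0$ and $J_2^0(0,i;0,v_2)\ge0$ whenever these pairs are admissible.

\medskip\noindent Assumption (H2) says that each cost is convex in the player's own control. It is necessary if an equilibrium is to exist from every initial regime. It holds if $R^k_{kk}>0$ and $Q^k\ge S_k^{k\top}(R^k_{kk})^{-1}S^k_k$. Assumption (H1) is the one made in \cite{WLXZ} and in most of the deterministic theory. It is stronger than joint stabilizability, which is treated in the deterministic case in \cite{Eng14}.

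For deterministic games, existence and uniqueness of open-loop equilibria are read off from the stable invariant subspace of a $3n\times3n$ matrix; see Engwerda \cite{Eng05,Eng08}, and Kremer and \c Stefan \cite{KS} for the related non-symmetric Riccati theory. With Markovian jumps there is one such matrix in each regime. The costates jump by unknown amounts when the regime changes, and the invariant subspaces of the separate matrices no longer answer the question. Wu, Li and Zhang \cite{WLZ} posed Problem (M-GLQ) and characterized its closed-loop equilibria. Wu, Li, Xiong and Zhang \cite{WLXZ}, following \cite{SY,LSY}, showed that under (H1) and (H2) the open-loop equilibria are the solutions of a constrained FBSDE. They constructed such a solution from a stabilizing solution of non-symmetric CAREs. These results leave open when the FBSDE has a solution, and how many it has.

The usual tools for that question are monotonicity conditions \cite{HP,PS,Yu,WX} and Yong's bridges \cite{Yong}. They are sufficient conditions, and they give existence only together with uniqueness. For discrete-time Markov-switching expectations models, exact determinacy conditions are known \cite{Cho,BCM}, in terms of a distinguished solution of a system of quadratic matrix equations. For a single controller the symmetric CAREs can be solved by semidefinite programming \cite{AZ,LZA}, but that method rests on the optimization problem behind them.

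We give exact convex criteria for the game. Under (H1) and (H2), Theorem \ref{thm:game} shows the following.
\begin{enumerate}
\item An equilibrium exists for all data if and only if an LMI in $L$ symmetric $3n\times 3n$ matrices is feasible. Neither uniqueness nor solvability of the CAREs is presupposed.
\item If this LMI is feasible, counting the negative eigenvalues of any solution decides uniqueness. For $L\ge2$, non-uniqueness means an infinite-dimensional affine space of equilibria. In either case one equilibrium is generated by a stable linear feedback with $2n$ auxiliary states.
\item A second LMI always has a maximal solution, whose range replaces the stable invariant subspace. It decides Problem (M-GLQ)$^0$ at each initial value. When the equilibrium is unique for all data, it yields the solution of the CAREs that represents it.
\item Suppose the controls do not enter the diffusion and the stationarity conditions can be solved for them. Then existence for the homogeneous game at all initial values implies existence for all exponentially decaying inhomogeneous terms.
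\end{enumerate}

Several ideas in the proofs are borrowed. Obtaining an LMI from a value function goes back to Willems \cite{Wil}. Our certificates are stationary, regime-dependent relatives of Yong's bridges. For ordinary differential equations, existence of bounded solutions is characterized by an indefinite Lyapunov form for the adjoint equation in \cite{MSK}. The eigenvalue count is modelled on the inertia theorem \cite{OS}, and its proof uses the dualization argument of robust control \cite{Sch}. Proposition \ref{prop:ric}, which we use as a tool, is the stochastic counterpart of results in \cite{Eng08,KS}.

Section \ref{sec:prelim} sets up the FBSDE and its adjoint. Section \ref{sec:fbsde} proves the criteria for a general linear FBSDE, and Section \ref{sec:game} applies them to the game. Section \ref{sec:ex} contains three examples.

\section{Preliminary results}\label{sec:prelim}

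Put $\cS_i=\{j\ne i:\pi_{ij}>0\}$. Let $\widetilde N_j$ be the compensated number of jumps of $\alpha$ into $j$. For predictable $\Gamma=(\Gamma_j)$, write
\[
\Gamma\dN=\sum_j\Gamma_j\,d\widetilde N_j,\qquad
\|\Gamma\|^2=\E\int_0^\infty\sum_{j\in\cS_{\alpha_t}}\pi_{\alpha_tj}|\Gamma_j|^2dt .
\]
Every square-integrable martingale is a constant plus integrals against $W$ and the $\widetilde N_j$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and $K$ is a constant that may change from line to line. To \emph{restart} at time $t$ a process defined for the initial regime $j$ means to evaluate it, on $\{\alpha_t=j\}$, along the path $(\alpha_{t+\cdot},W_{t+\cdot}-W_t)$. By the Markov property, its conditional law given $\mathcal F_t$ is then its original law.

Fix dimensions $n,m,p$. For the initial regime $i$, let $\A_i$ be the space of all
$\theta=(X,Y,Z,u)\in\LF(\R^n\times\R^m\times\R^m\times\R^p)$ such that
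\[
dX=f\,dt+\varsigma\,dW,\qquad dY=-g\,dt+Z\,dW+\Gamma\dN
\]
for some $g,f,\varsigma\in\LF$ and $\|\Gamma\|<\infty$. These coefficients are determined by $\theta$. Set
\[
U=(X,Y),\qquad \partial\theta=(g,f,\varsigma,0)\in\LF(\R^m\times\R^n\times\R^n\times\R^p).
\]
Let $H(i)$ be a matrix of size $(m+2n+p)\times(n+2m+p)$, with block rows $H_1,\dots,H_4$ and blocks $H_{kl}$. We denote by $[H]$ the system
\begin{equation}\label{FBSDE}
\partial\theta=H(\alpha)\theta+h,\qquad X(0)=x,\qquad\theta\in\A_i,
\end{equation}
where $h=(h_1,\dots,h_4)\in\LF$. This is a fully coupled linear FBSDE whose fourth row is an algebraic constraint. For an arbitrary $\theta\in\A_i$, the letter $h$ stands for $\partial\theta-H(\alpha)\theta$. A \emph{homogeneous solution} is an element with $h=0$.

The \emph{adjoint system} is $[H^\top]$, which has dimensions $(m,n,p)$. Its objects carry a prime. Thus $X'$ is $\R^m$-valued, $Y'$ is $\R^n$-valued, and $h'=\partial\theta'-H(\alpha)^\top\theta'$. Define the orthogonal map $J:\R^{m+n}\to\R^{n+m}$ by $J(x',y')=(y',-x')$.

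\begin{defn}
The system $[H]$ is \emph{solvable} if \eqref{FBSDE} has a solution for every $(x,i,h)$, and \emph{well-posed} if it always has exactly one. It is \emph{coercive} if $\|\theta\|\le K\|h\|$ for all $i$ and all $\theta\in\A_i$ with $X(0)=0$.
\end{defn}

We next write It\^o's formula in algebraic form. A triple of vectors $\theta=(x,y,z,u)$, $\gamma=(\gamma_j)_{j\in\cS_i}$, $h$, with $\gamma_j\in\R^m$, is \emph{compatible} at $i$ if $H(i)\theta+h$ has the form $(g,f,\varsigma,0)$. Its \emph{jet} is $\kappa=(w,a,s,(w_j)_{j\in\cS_i})$, where
\[
w=(x,y),\qquad a=\Big(f,\,-g-\sum_{j\in\cS_i}\pi_{ij}\gamma_j\Big),\qquad s=(\varsigma,z),\qquad w_j=(x,y+\gamma_j).
\]
These are the value of $U$, its drift between jumps, its Brownian coefficient, and its value after a jump to $j$. For $\Phi\in\cD(\Sym^{n+m})$ and any tuple $\kappa$ of this shape, put
\[
\beta_i^\Phi(\kappa)=2\ip{\Phi(i)w}{a}+\ip{\Phi(i)s}{s}
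+\sum_{j\in\cS_i}\pi_{ij}\big[\ip{\Phi(j)w_j}{w_j}-\ip{\Phi(i)w}{w}\big].
\]
The associated symmetric bilinear form is $\beta_i^\Phi(\cdot,\cdot)$. On compatible triples we write
$\cL_i^H[\Phi](\theta,\gamma,h)=\beta_i^\Phi(\kappa)$.

Let $\kappa$ and $\kappa'$ be jets for $[H]$ and $[H^\top]$, and let $J$ act on each entry of $\kappa'$. In $\beta_i^I(\kappa,J\kappa')$ the terms containing $\gamma$ or $\gamma'$ cancel, which leaves
\begin{equation}\label{orth}
\beta_i^I(\kappa,J\kappa')=\ip{(g,f,\varsigma,0)}{\theta'}-\ip{\theta}{(g',f',\varsigma',0)}
=\ip{h}{\theta'}-\ip{\theta}{h'}.
\end{equation}

\begin{lem}\label{lem:ito}
Let $\theta\in\A_i$ and $\theta'\in\A_i'$. Then $\E|U(t)|^2\to0$ as $t\to\infty$, and
\begin{align}
-\ip{\Phi(i)U(0)}{U(0)}&=\E\int_0^\infty\cL^H_{\alpha_t}[\Phi](\theta,\Gamma,h)\,dt,\label{ito}\\
|Y(0)|^2+\|Z\|^2+\|\Gamma\|^2&=2\ip{g}{Y}_2,\label{energy}\\
\ip{U(t)}{JU'(t)}&=\E_t\int_t^\infty\big[\ip{\theta}{h'}-\ip{h}{\theta'}\big]ds.\label{green}
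\end{align}
Identity \eqref{green} also holds if either process is one restarted at time $t$.
\end{lem}

\begin{proof}
We have $\E\sup_{s\le t}|U(s)|^2<\infty$ for each $t$. Hence the stochastic integrals in It\^o's formula for quadratic expressions in $U$ and $U'$ are martingales. The function $\E|U(t)|^2$ is integrable and has an integrable derivative, so it tends to zero. Now apply It\^o's formula to $\ip{\Phi(\alpha)U}{U}$, to $|Y|^2$ and to $\ip{U}{JU'}$, using \eqref{orth} for the last one, and let the terminal time tend to infinity.
\end{proof}

Let $T_i\theta=\partial\theta-H(\alpha)\theta$ on the domain $\{\theta\in\A_i:X(0)=0\}\subset\LF$, and define $T_i'$ in the same way from $H^\top$.

\begin{prop}\label{prop:adj}
The operators $T_i$ and $T_i'$ are closed, densely defined and adjoint to each other. Consequently, $[H]$ is solvable if and only if $[H^\top]$ is coercive, and $[H]$ is well-posed if and only if $[H^\top]$ is.
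\end{prop}

\begin{proof}
First take $H\theta=(-y,-x,0,-u)$, whose transpose has the same form. The equation $T_i\theta=h$ then reads
\[
dX=(-X+h_2)\,dt+h_3\,dW,\qquad dY=(Y-h_1)\,dt+Z\,dW+\Gamma\dN,\qquad u=h_4,
\]
with $X(0)=0$. The first equation gives $\|X\|\le K\|h\|$. The second forces $Y(t)=\E_t\int_t^\infty e^{t-s}h_1(s)\,ds$. This process satisfies $\|Y\|\le\|h_1\|$. Martingale representation provides $Z$ and $\Gamma$, and It\^o's formula for $|Y|^2$ bounds their norms by $K\|h_1\|$.

Thus $T_i$ and $T_i'$ have bounded inverses, which are adjoint to each other by \eqref{green} at $t=0$. Both inverses are injective, so both have dense range. This proves the first assertion for the special $H$. A general $H$ adds to $T_i$ and $T_i'$ two bounded operators that are adjoint to each other.

Subtracting $(e^{-t}x,0,0,0)$ reduces \eqref{FBSDE} to $x=0$. So $[H]$ is solvable if and only if every $T_i$ is onto, and well-posed if and only if every $T_i$ is bijective. The remaining assertions follow from the closed range theorem: a closed densely defined operator is onto if and only if its adjoint is bounded below, and the range of the adjoint is then the orthogonal complement of its kernel \cite[Section 2.7]{Bre}.
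\end{proof}

\begin{rem}\label{rem:stable}
We use two known facts about an $L^2$-stable pair $[A,C]$; see \cite{WLZ2}. The forward equation with inhomogeneous terms in $\LF$ has its solution in $\LF$. For $\varphi\in\LF$, the equation
\[
dY=-[A(\alpha)^\top Y+C(\alpha)^\top Z+\varphi]\,dt+Z\,dW+\Gamma\dN
\]
has exactly one square-integrable solution. The second fact also follows from the first by Proposition \ref{prop:adj} with $m=p=0$.
\end{rem}

\section{The linear FBSDE on infinite horizon}\label{sec:fbsde}

In this section $H$ is arbitrary unless a condition is stated. Matrices $\Psi(i)\in\Sym^{n+m}$ are split into blocks with $\Psi_{11}(i)\in\Sym^n$. On triples compatible for $[H^\top]$, define
\[
\cE_i[\Psi](\theta',\gamma',h')=\cL_i^{H^\top}[-J^\top\Psi J](\theta',\gamma',h')=-\beta_i^\Psi(J\kappa').
\]
Identity \eqref{ito} for the adjoint system becomes
\begin{equation}\label{ito2}
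\ip{\Psi(i)JU'(0)}{JU'(0)}=\E\int_0^\infty\cE_{\alpha_t}[\Psi](\theta',\Gamma',h')\,dt .
\end{equation}
We introduce two convex subsets of $\cD(\Sym^{n+m})$:
\begin{align*}
\cG&=\big\{\Psi:\ \cE_i[\Psi](\theta',\gamma',h')\le|h'|^2\text{ for all $i$ and all compatible triples}\big\},\\
\fK&=\big\{\Psi:\ \Psi_{11}(i)>0\text{ and }\cE_i[\Psi](\theta',\gamma',0)<0\\
&\hspace{3.6em}\text{for all $i$ and all non-zero compatible }(\theta',\gamma',0)\big\}.
\end{align*}
The quadratic form $\cE_i[\Psi]$ depends linearly on $\Psi$, and compatibility is a linear condition independent of $\Psi$. Hence both sets are defined by LMIs, of size polynomial in $n,m,p,L$. Finally, let
\[
V(i)=\{U(0):\theta\in\A_i\text{ is a homogeneous solution}\}\subset\R^{n+m}.
\]

\begin{thm}\label{thm:V}
The set $\cG$ has an element $\Psi^+\ge0$ such that $\Psi^+(i)\ge\Psi(i)$ for all $\Psi\in\cG$ and all $i$. Moreover,
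\[
V(i)=\ran\Psi^+(i).
\]
Every homogeneous solution satisfies $U(t)\in V(\alpha_t)$ almost surely for each $t$. A homogeneous solution starting from $(x,i)$ exists if and only if $x\in\ran\Psi_{11}^+(i)$.
\end{thm}

In particular, $\Psi^+$ is the unique solution of the semidefinite program that maximizes $\sum_i\operatorname{tr}\Psi(i)$ over $\cG$.

\begin{thm}\label{thm:main}
The system $[H]$ is solvable if and only if $\fK\ne\emptyset$. In that case, let $\Psi$ be any element of $\fK$.
\begin{enumerate}
\item[(i)] $[H]$ is well-posed if and only if every $\Psi(i)$ has $m$ negative eigenvalues.
\item[(ii)] If $[H]$ is not well-posed and $L\ge2$, then for every $(x,i,h)$ the solutions of \eqref{FBSDE} form an infinite-dimensional affine space.
\end{enumerate}
\end{thm}

The proofs need three auxiliary results. The first turns an inequality between processes into an inequality between matrices.

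\begin{prop}\label{prop:storage}
Let $c\ge0$ and $\Phi^0\in\Sym^{n+m}$. Suppose that
\[
F_i(\theta):=c(\|\theta\|^2+\|\Gamma\|^2)-\|h\|^2\le\ip{\Phi^0U(0)}{U(0)},\qquad i\in\cS,\ \theta\in\A_i.
\]
Then there are symmetric matrices $\Phi(i)\le\Phi^0$ with
$\ip{\Phi(i)w}{w}=\sup\{F_i(\theta):U(0)=w\}$, and every compatible triple satisfies
\begin{equation}\label{diss}
\cL_i^H[\Phi](\theta,\gamma,h)+c\Big(|\theta|^2+\sum_{j\in\cS_i}\pi_{ij}|\gamma_j|^2\Big)\le|h|^2 .
\end{equation}
\end{prop}

\begin{proof}
Call the supremum $v_i(w)$. The hypothesis and the test process $(e^{-t}w,0,0)$ give $|v_i(w)|\le K|w|^2$. The quadratic form $F_i$ satisfies the parallelogram identity. Since $(\theta,\bar\theta)\mapsto(\theta+\bar\theta,\theta-\bar\theta)$ is a bijection of $\A_i\times\A_i$, taking suprema shows that $v_i$ satisfies it too. A locally bounded function with this property is a quadratic form, and this defines $\Phi(i)$.

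Fix $\varepsilon>0$. For each regime $j$ and each standard basis vector of $\R^{n+m}$, choose an $\varepsilon$-optimal process. Extend the choice linearly to a map $w\mapsto\theta^{j,w}$. The quadratic form $v_j(w)-F_j(\theta^{j,w})$ is non-negative and has trace at most $(n+m)\varepsilon$. It is therefore at most $(n+m)\varepsilon|w|^2$.

Now take a triple compatible at $i$, and let $w=(x,y)$. On $[0,t]$, keep $Z,u,h_1,h_2,h_3$ and $\Gamma_j$, $j\in\cS_i$, at their given values, and set the other $\Gamma_j$ to zero. Solve the equations for both $X$ and $Y$ forward from $w$, and put $h_4=-H_4(\alpha)\theta$. At time $t$, continue with the restarted process $\theta^{\alpha_t,U(t)}$. The result belongs to $\A_i$. Letting $\varepsilon\downarrow0$ gives
\[
v_i(w)\ge\E\int_0^t\Big[c|\theta|^2+c\sum_{j\in\cS_{\alpha_s}}\pi_{\alpha_sj}|\Gamma_j|^2-|h|^2\Big]ds
+\E\ip{\Phi(\alpha_t)U(t)}{U(t)} .
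\]
Apply It\^o's formula to the last term, divide by $t$, and let $t\downarrow0$. This yields \eqref{diss}.
\end{proof}

Call $\Phi\in\cD(\Sym^{n+m})$ a \emph{certificate} of $[H]$ if, for every $i$, we have $\Phi_{22}(i)<0$ and $\cL_i^H[\Phi](\theta,\gamma,0)<0$ for all non-zero compatible $(\theta,\gamma,0)$. Thus $\Psi\in\fK$ exactly when $-J^\top\Psi J$ is a certificate of $[H^\top]$.

\begin{prop}\label{prop:cert}
The system $[H]$ is coercive if and only if it has a certificate.
\end{prop}

\begin{proof}
Let $\Phi$ be a certificate. On the space of compatible triples, $\cL_i^H[\Phi]$ is negative definite on the subspace $h=0$. Hence $\cL_i^H[\Phi]\le-c|\theta|^2+K|h|^2$ for some $c,K>0$. If $X(0)=0$, the left side of \eqref{ito} is non-negative. So $c\|\theta\|^2\le K\|h\|^2$.

Conversely, let $[H]$ be coercive. Subtracting $(e^{-t}X(0),0,0,0)$ gives $\|\theta\|\le K(|X(0)|+\|h\|)$ on all of $\A_i$. By \eqref{energy}, there is $c>0$ such that
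\[
c\big(|Y(0)|^2+\|\theta\|^2+\|\Gamma\|^2\big)\le|X(0)|^2+\|h\|^2 .
\]
Proposition \ref{prop:storage} with $\Phi^0=\diag(I_n,-cI_m)$ now produces a certificate.
\end{proof}

\begin{lem}\label{lem:dual}
If $\Psi\in\fK$ and every $\Psi(i)$ has $m$ negative eigenvalues, then $\Psi^{-1}=(\Psi(i)^{-1})_{i\in\cS}$ is a certificate of $[H]$.
\end{lem}

\begin{proof}
Since $\Psi_{11}>0$, the assumption gives $\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12}<0$. So each $\Psi(i)$ is invertible, has $n$ positive eigenvalues, and satisfies $(\Psi(i)^{-1})_{22}<0$.

Fix $i$ and let $r=|\cS_i|$. In the variables $(w,a)$, the form $\beta_i^\Psi$ has the matrix
\[
\begin{pmatrix}\pi_{ii}\Psi(i)&\Psi(i)\\ \Psi(i)&0\end{pmatrix},
\]
which has $n+m$ eigenvalues of each sign. Each of the variables $s$ and $w_j$ contributes a non-singular block with $n$ positive eigenvalues. Hence $\beta_i^\Psi$ is non-degenerate, with positive index $d=m+(2+r)n$.

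The compatible triples $(\theta',\gamma',0)$ are cut out of a space of dimension $d+p$ by the $p$ equations $(H^\top)_4\theta'=0$. (Without $W$, both counts hold with $d=m+(1+r)n$.) On these triples $\beta_i^\Psi(J\kappa')$ is positive definite, so their dimension is at most $d$. This has two consequences. First, the $p$ equations are independent, which means that the fourth block column of $H(i)$ is injective. Second, the tuples $J\kappa'$ form a positive definite subspace of dimension $d$. Its $\beta_i^\Psi$-orthogonal complement is therefore negative definite.

Let $\kappa$ be the jet of a non-zero triple $(\theta,\gamma,0)$ compatible for $[H]$. If $\kappa$ vanished, then $x,y,z,\gamma$ and $H(i)\theta$ would vanish, and the first consequence would give $u=0$. So $\kappa\ne0$. Define $\bar\kappa$ by applying $\Psi(i)^{-1}$ to $w,a,s$ and $\Psi(j)^{-1}$ to $w_j$. By \eqref{orth},
\[
\beta_i^\Psi(\bar\kappa,J\kappa')=\beta_i^I(\kappa,J\kappa')=0
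\]
for all the above $\kappa'$. Hence $\beta_i^{\Psi^{-1}}(\kappa)=\beta_i^\Psi(\bar\kappa)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:V}]
Apply Proposition \ref{prop:storage} to $[H^\top]$ with $c=0$ and $\Phi^0=0$. It gives $\Psi^+\in\cG$ with
\begin{equation}\label{psiplus}
\ip{\Psi^+(i)\tilde w}{\tilde w}=\inf\{\|h'\|^2:\theta'\in\A_i',\ JU'(0)=\tilde w\}\ge0 .
\end{equation}
By \eqref{ito2}, every $\Psi\in\cG$ satisfies $\Psi\le\Psi^+$. A vector $w$ lies in $\ran\Psi^+(i)$ if and only if $\ip{w}{\tilde w}^2\le K\ip{\Psi^+(i)\tilde w}{\tilde w}$ for some $K$ and all $\tilde w$. By \eqref{psiplus}, this is equivalent to
\begin{equation}\label{bound}
|\ip{w}{JU'(0)}|\le K\|h'\|\qquad\text{for all }\theta'\in\A_i'.
\end{equation}
If $w\in V(i)$, then \eqref{bound} follows from \eqref{green}.

Conversely, assume \eqref{bound}. The Hahn--Banach and Riesz theorems give $\theta\in\LF$ such that $\ip{\theta}{h'}_2=\ip{w}{JU'(0)}$ for all $\theta'\in\A_i'$. Let $\theta_w=(e^{-t}w,0,0)$ and $h_w=\partial\theta_w-H(\alpha)\theta_w$. By \eqref{green},
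\[
\ip{\theta-\theta_w}{h'}_2=-\ip{h_w}{\theta'}_2 .
\]
Since $(T_i')^*=T_i$, the process $\theta-\theta_w$ is in the domain of $T_i$ and is mapped to $-h_w$. Thus $\theta$ is a homogeneous solution. Another use of \eqref{green} gives $\ip{U(0)-w}{JU'(0)}=0$ for all $\theta'$, so $U(0)=w$. This proves $V(i)=\ran\Psi^+(i)$.

Next, let $\theta$ be a homogeneous solution and let $\tilde w\in\ker\Psi^+(j)$. By \eqref{psiplus}, there are $\theta'_k\in\A_j'$ with $JU'_k(0)=\tilde w$ and $\|h_k'\|\to0$. Restart them at time $t$. Then \eqref{green} gives
\[
\E\big[\mathbf 1_{\{\alpha_t=j\}}|\ip{U(t)}{\tilde w}|\big]\le\|\theta\|\,\|h_k'\|\to0 .
\]
Hence $U(t)\in V(\alpha_t)$. Finally, since $\Psi^+(i)\ge0$, the projection of its range onto the first $n$ coordinates is $\ran\Psi_{11}^+(i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The solvability criterion follows from Proposition \ref{prop:adj} and from Proposition \ref{prop:cert} applied to $[H^\top]$.

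(i) If the eigenvalue condition holds, then $[H]$ is coercive by Lemma \ref{lem:dual} and Proposition \ref{prop:cert}. So solutions are unique. Conversely, if $[H]$ is well-posed, so is $[H^\top]$. The values $JU'(0)$ of its homogeneous solutions then fill a subspace of dimension $m$. By \eqref{ito2}, $\Psi(i)$ is negative definite on that subspace. Since $\Psi_{11}(i)>0$, it has exactly $m$ negative eigenvalues.

(ii) There are a regime $i_0$ and a non-zero $\theta^0\in\ker T_{i_0}$. Let $y$ be the initial value of its backward component. Fix any initial regime $i$ and some $j\ne i_0$. For $0<\delta<t$, the event $G=\{\alpha_{t-\delta}=j,\ \alpha_t=i_0\}$ has positive probability. Put $\xi=\mathbb P(G)^{-1/2}\mathbf 1_G$.

Define $\theta^t(s)=(0,\E_s[\xi]\,y,0,0)$ for $s<t$. From time $t$ on, let $\theta^t$ be $\xi$ times the restarted process $\theta^0$. The martingale $\E_s[\xi]$ has no Brownian part, so $\theta^t$ belongs to the domain of $T_i$, and
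\[
T_i\theta^t=-\mathbf 1_{[0,t)}H(\alpha)\theta^t,\qquad\|\theta^t\|\ge\|\theta^0\|.
\]
Let $\epsilon(\delta)$ be the probability that the chain passes from $j$ to $i_0$ in time $\delta$. Then $\E(\E_{t-\delta}\xi)^2=\epsilon(\delta)$, which tends to zero with $\delta$. Hence
\[
\|\mathbf 1_{[0,t)}\theta^t\|^2\le|y|^2\big(t\epsilon(\delta)+\delta\big).
\]
Choose $\delta=\delta(t)$ so that this bound tends to zero as $t\to\infty$. Then $T_i\theta^t\to0$ in norm and $\theta^t\to0$ weakly.

Since $T_i$ is closed and onto, $\operatorname{dist}(\theta^t,\ker T_i)\le K\|T_i\theta^t\|\to0$. If $\ker T_i$ were finite-dimensional, the projections of $\theta^t$ onto it would also tend to zero in norm. This contradicts $\|\theta^t\|\ge\|\theta^0\|$.
\end{proof}

We turn to feedback representations. For $P\in\cD(\R^{m\times n})$, let
\[
\Delta(P,i)=\begin{pmatrix}I-PH_{33}&-PH_{34}\\-H_{43}&-H_{44}\end{pmatrix}(i).
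\]
Call $P$ \emph{regular} if all these matrices are invertible. For a regular $P$, the equations
\begin{equation}\label{alg}
y-Px=\eta,\qquad z-P(H_3\theta+h_3)=\zeta,\qquad H_4\theta+h_4=0
\end{equation}
determine $\theta$ linearly from $(x,\eta,\zeta,h)$. We write the result as
\begin{equation}\label{Pi}
\theta=\Pi(i)x+\Upsilon(i)(\eta,\zeta,h),
\end{equation}
and put $\widehat A=H_2\Pi$, $\widehat C=H_3\Pi$. The first three blocks of $\Pi$ are $I$, $P$, $P\widehat C$, and $H_4\Pi=0$. The CAREs of $[H]$ are
\begin{equation}\label{CARE}
H_1(i)\Pi(i)+P(i)\widehat A(i)+\sum_{j\in\cS}\pi_{ij}P(j)=0,\qquad i\in\cS .
\end{equation}

Consider the square system $z=P\varsigma$, $\varsigma=H_{33}z+H_{34}u$, $H_{43}z+H_{44}u=0$. Eliminating $\varsigma$ gives the matrix $\Delta(P,i)$. Eliminating $z$ gives the transpose of the corresponding matrix for $P^\top$ and $[H^\top]$. Hence $P^\top$ is regular for $[H^\top]$, and it defines $\Pi',\widehat A',\widehat C'$. Computing $\Pi'^\top H\Pi$ in two ways and cancelling $\widehat C'^\top P\widehat C$ gives
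\[
H_1\Pi+P\widehat A=\big((H^\top)_1\Pi'+P^\top\widehat A'\big)^\top .
\]
So $P$ solves \eqref{CARE} if and only if $P^\top$ solves the CAREs of $[H^\top]$. A regular solution is \emph{stabilizing} if $[\widehat A,\widehat C]$ is $L^2$-stable. It is \emph{strongly stabilizing} if $[\widehat A',\widehat C']$ is $L^2$-stable as well.

\begin{lem}\label{lem:graph}
Suppose that $V(i)=\{(x,P(i)x):x\in\R^n\}$ for all $i$. Then $P=\Psi^+_{21}(\Psi^+_{11})^{-1}$. If $P$ is regular, it is a stabilizing solution of \eqref{CARE}, and from each $(x,i)$ there is exactly one homogeneous solution. That solution satisfies $\theta=\Pi(\alpha)X$.
\end{lem}

\begin{proof}
The formula for $P$ follows from Theorem \ref{thm:V}. By the same theorem, every homogeneous solution satisfies $Y=P(\alpha)X$. Comparing Brownian coefficients gives $Z=P(\alpha)\varsigma$, so $\theta=\Pi(\alpha)X$ by \eqref{alg}. Thus $X$ solves the linear equation with coefficients $[\widehat A,\widehat C]$, which proves uniqueness. It also proves stability, because a homogeneous solution exists from every $(x,i)$. Comparing drifts in $Y=P(\alpha)X$ and letting $t\downarrow0$ gives \eqref{CARE}.
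\end{proof}

\begin{prop}\label{prop:ric}
The system $[H]$ is well-posed if and only if \eqref{CARE} has a strongly stabilizing solution. That solution is $P=\Psi^+_{21}(\Psi^+_{11})^{-1}$. The solution of \eqref{FBSDE} is then $\theta=\Pi(\alpha)X+\Upsilon(\alpha)(\eta,\zeta,h)$, where
\begin{equation}\label{eta}
d\eta=-\big[\widehat A'(\alpha)^\top\eta+\widehat C'(\alpha)^\top\zeta+\Pi'(\alpha)^\top h\big]dt+\zeta\,dW+\bar\Gamma\dN .
\end{equation}
\end{prop}

\begin{proof}
\emph{Necessity.} Well-posedness makes each $V(i)$ the graph of a matrix $P(i)$. By Propositions \ref{prop:adj} and \ref{prop:cert}, $[H]$ has a certificate $\Phi$, and $\Phi(i)$ is non-negative on $V(i)$ by \eqref{ito}. Let $(z,u)\in\ker\Delta(P,i)$. The triple $((0,0,z,u),0,0)$ is compatible, and its jet has $w=w_j=0$ and $s=(\varsigma,P(i)\varsigma)\in V(i)$. So $\cL_i^H[\Phi]=\ip{\Phi(i)s}{s}\ge0$ on this triple, which forces $(z,u)=0$.

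Thus $P$ is regular and Lemma \ref{lem:graph} applies. The same argument applies to $[H^\top]$, whose graph matrices are $P(i)^\top$ by \eqref{green}. Hence $P$ is strongly stabilizing.

\emph{Sufficiency.} Let $H(i)\theta+h=(g,f,\varsigma,0)$, $\eta=y-Px$ and $\zeta=z-P\varsigma$. Multiply the first relation by $\Pi'^\top$ and use the CAREs of $[H^\top]$. This gives
\begin{equation}\label{dec}
g+Pf+\sum_j\pi_{ij}P(j)x=\widehat A'^\top\eta+\widehat C'^\top\zeta+\Pi'^\top h .
\end{equation}
So for any solution of \eqref{FBSDE}, the pair $(Y-P(\alpha)X,\,Z-P(\alpha)\varsigma)$ solves \eqref{eta}. By Remark \ref{rem:stable}, that equation has exactly one solution. Substituting \eqref{Pi} into the forward equation then determines $X$, and $X\in\LF$ because $[\widehat A,\widehat C]$ is stable. Conversely, \eqref{alg} and \eqref{dec} show that the process $\theta$ constructed in this way solves \eqref{FBSDE}. Taking $h=0$ shows that $V(i)$ is the graph of $P(i)$.
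\end{proof}

A solvable system may have no stabilizing solution of \eqref{CARE}; see Example \ref{ex:3}. Finitely many auxiliary states always restore a feedback representation.

\begin{thm}\label{thm:dyn}
Suppose that $\fK\ne\emptyset$. Then there are matrices $\widetilde\Pi(i)$ and an $L^2$-stable pair $[\widetilde A,\widetilde C]$ of dimension $n+m$ with the following property. For every $(x,i,h)$, equation \eqref{FBSDE} has a solution
\[
\theta=\widetilde\Pi(\alpha)\widetilde X+\vartheta,\qquad
d\widetilde X=[\widetilde A(\alpha)\widetilde X+\tilde b]\,dt+[\widetilde C(\alpha)\widetilde X+\tilde\sigma]\,dW,\qquad\widetilde X(0)=(x,0),
\]
where the first $n$ components of $\widetilde X$ are $X$. The processes $\vartheta,\tilde b,\tilde\sigma\in\LF$ do not depend on $x$ and vanish when $h=0$.
\end{thm}

\begin{proof}
Consider the doubled system
\[
\partial\theta=H(\alpha)\theta+h,\qquad\partial\theta'=H(\alpha)^\top\theta'+\theta+\bar h .
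\]
After reordering its components, it has the form \eqref{FBSDE}, with dimensions $(n+m,m+n,2p)$ and forward component $\widetilde X=(X,X')$.

By Theorem \ref{thm:main}, $T_i$ is onto. So $T_i'$ is injective with range $(\ker T_i)^\perp$. Exactly one solution of $T_i\theta=h$ satisfies $\theta+\bar h\perp\ker T_i$, and then $T_i'\theta'=\theta+\bar h$ has exactly one solution. The doubled system is therefore well-posed. Apply Proposition \ref{prop:ric} to it, with $\bar h=0$ and $X'(0)=0$.
\end{proof}

The last result of this section passes from the homogeneous equation to the inhomogeneous one.

\begin{thm}\label{thm:hom}
Suppose that $H_{33}=0$, $H_{34}=0$ and every $H_{44}(i)$ is invertible.
\begin{enumerate}
\item[(i)] There is exactly one homogeneous solution from every $(x,i)$ if and only if $\rank\Psi^+(i)=\rank\Psi_{11}^+(i)=n$ for all $i$. In that case $\Psi^+_{21}(\Psi^+_{11})^{-1}$ is a stabilizing solution of \eqref{CARE}.
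\item[(ii)] If $\Psi_{11}^+(i)>0$ for all $i$, then \eqref{FBSDE} has a solution for every $(x,i)$ and every $h$ such that $e^{\mu t}h\in\LF$ for some $\mu>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Under the hypothesis every $P$ is regular. The rank condition says that each $V(i)$ is a graph over $\R^n$. This is clearly necessary for unique solvability, and Lemma \ref{lem:graph} gives the rest of (i). We prove (ii) in three steps.

\emph{Step 1: exponential decay.} For each $i$, choose homogeneous solutions that depend linearly on their initial value $w\in V(i)$. By Lemma \ref{lem:ito} there is $\tau>0$ such that $\E|U(\tau)|^2\le|w|^2/2$ for all $i$ and $w$. Since $U(\tau)\in V(\alpha_\tau)$, we may restart the chosen solutions at $\tau,2\tau,\dots$. We obtain homogeneous solutions $\theta^{i,w}$, linear in $w$, whose squared norm on $[k\tau,(k+1)\tau]$ is at most $K2^{-k}|w|^2$. Their jump coefficients satisfy the same bound. Hence, for some $\delta>0$,
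\[
e^{\delta t}\theta^{i,w}\in\A_i,\qquad\|e^{\delta t}\theta^{i,w}\|\le K|w| .
\]
Because $\Psi^+_{11}(i)>0$, we can choose matrices $P(i)$ whose graphs lie in $V(i)$. They need not solve \eqref{CARE}.

\emph{Step 2: reduction to a forward equation.} For $0<\lambda<\delta$, set $H_\lambda\theta=H\theta+\lambda(-y,x,0,0)$. Multiplication by $e^{\lambda t}$ turns the equations of $[H]$ into those of $[H_\lambda]$, and $(H_\lambda)^\top=(H^\top)_{-\lambda}$. Take $\theta'\in\A_i'$ with $X'(0)=0$, and put
\[
h'=\partial\theta'-H_\lambda(\alpha)^\top\theta',\qquad\eta'=Y'-P(\alpha)^\top X',\qquad\zeta'=Z'-P(\alpha)^\top\varsigma' .
\]
Apply \eqref{green} for $[H_\lambda]$ to $\theta'$ and to $e^{\lambda\cdot}\theta^{j,(x,P(j)x)}$, restarted at time $t$ on $\{\alpha_t=j\}$. The left side is $\ip{x}{\eta'(t)}$. The Cauchy--Schwarz inequality gives
\[
|\eta'(t)|^2\le K\,\E_t\int_t^\infty e^{-2(\delta-\lambda)(s-t)}|h'(s)|^2ds,
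\qquad\text{so}\qquad\|\eta'\|\le K\|h'\| .
\]
The drift of $\eta'$ has norm at most $K(\|\theta'\|+\|h'\|)$, and its Brownian coefficient is $\zeta'$. Put $\ell^2=\|h'\|(\|\theta'\|+\|h'\|)$. Identity \eqref{energy}, applied to $\eta'$, gives $\|\zeta'\|\le K\ell$. By \eqref{Pi} for the adjoint system, $\|\theta'-\Pi'(\alpha)X'\|\le K\ell$. Therefore
\[
dX'=[(\widehat A'(\alpha)-\lambda I)X'+e_1]\,dt+[\widehat C'(\alpha)X'+e_2]\,dW,\qquad\|e_1\|+\|e_2\|\le K\ell .
\]

\emph{Step 3: conclusion.} For all but finitely many $\lambda$, the square linear system
\[
\big(N\widehat A'+\widehat A'^\top N+\widehat C'^\top N\widehat C'\big)(i)+\sum_j\pi_{ij}N(j)-2\lambda N(i)=-I,\qquad i\in\cS,
\]
has a solution $N\in\cD(\Sym^m)$. Its sign is irrelevant, since $X'(0)=0$ and $\E|X'(t)|^2\to0$. It\^o's formula for $\ip{N(\alpha)X'}{X'}$ gives $\|X'\|^2\le K(\ell\|X'\|+\ell^2)$. Hence $\|\theta'\|\le K\ell$, and so $\|\theta'\|\le K\|h'\|$.

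By Proposition \ref{prop:adj}, $[H_\lambda]$ is solvable. Choose such a $\lambda$ below $\mu$, solve $[H_\lambda]$ with the inhomogeneous term $e^{\lambda t}h$, and multiply the solution by $e^{-\lambda t}$.
\end{proof}

\section{The open-loop solvability of Problem (M-GLQ)}\label{sec:game}

For the game, take $m=2n$ and $p=p_1+p_2$. Put $B=(B_1,B_2)$, $D=(D_1,D_2)$, and
\begin{gather*}
\mathbf A=\diag(A,A),\quad\mathbf C=\diag(C,C),\quad\mathbf B=\diag(B_1,B_2),\quad\mathbf D=\diag(D_1,D_2),\\
\mathbf Q=\begin{pmatrix}Q^1\\Q^2\end{pmatrix},\quad
\mathbf S=\begin{pmatrix}S^1_1\\S^2_2\end{pmatrix},\quad
\mathbf T=\begin{pmatrix}S_1^{1\top}&S_2^{1\top}\\S_1^{2\top}&S_2^{2\top}\end{pmatrix},\quad
\mathbf R=\begin{pmatrix}R^1_{11}&R^1_{12}\\R^2_{21}&R^2_{22}\end{pmatrix}.
\end{gather*}
With $q=(q^1,q^2)$ and $\rho=(\rho_1^1,\rho_2^2)$, let
\begin{equation}\label{Hgame}
H=\begin{pmatrix}\mathbf Q&\mathbf A^\top&\mathbf C^\top&\mathbf T\\A&0&0&B\\C&0&0&D\\\mathbf S&\mathbf B^\top&\mathbf D^\top&\mathbf R\end{pmatrix},
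\qquad h=\begin{pmatrix}q\\b\\\sigma\\\rho\end{pmatrix}.
\end{equation}
From now on $\fK$ and $\Psi^+$ refer to this $H$. The next lemma is essentially \cite[Theorem 3.1]{WLXZ}. We include the proof because we also need uniqueness of the costates.

\begin{lem}\label{lem:foc}
Under (H1) and (H2), the map $\theta\mapsto u$ is a bijection from the solutions of \eqref{FBSDE} with data \eqref{Hgame} onto the open-loop Nash equilibria at $(x,i)$.
\end{lem}

\begin{proof}
Fix an admissible $u$ and a player $k$. Put
\[
\varphi_k=Q^kX+S_1^{k\top}u_1+S_2^{k\top}u_2+q^k,\qquad
r_k=S^k_kX+R^k_{k1}u_1+R^k_{k2}u_2+\rho^k_k .
\]
By Remark \ref{rem:stable}, the admissible changes of $u_k$ are exactly $v=\Theta_k(\alpha)\xi+\nu$ with $\nu\in\LF$, where $\xi$ is the resulting change of the state. The cost changes by $2\ip{\varphi_k}{\xi}_2+2\ip{r_k}{v}_2$ plus a quadratic term, which is non-negative by (H2). So $u_k$ is a best response if and only if the linear term vanishes for all $\nu$.

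Let $(Y_k,Z_k,\Gamma^k)$ be the unique square-integrable solution of
\[
dY_k=-\big[(A+B_k\Theta_k)^\top Y_k+(C+D_k\Theta_k)^\top Z_k+\varphi_k+\Theta_k^\top r_k\big]dt+Z_k\,dW+\Gamma^k\dN .
\]
By It\^o's formula, the linear term equals $2\ip{B_k^\top Y_k+D_k^\top Z_k+r_k}{\nu}_2$. Thus $u$ is an equilibrium if and only if
\[
B_k^\top Y_k+D_k^\top Z_k+r_k=0,\qquad k=1,2 .
\]
This is the fourth row of \eqref{FBSDE}. When it holds, the terms containing $\Theta_k$ cancel and the backward equations become the first row. Conversely, the first and fourth rows imply the displayed backward equations, so $(Y,Z)$ is determined by $u$.
\end{proof}

For \eqref{Hgame}, a family $P\in\cD(\R^{2n\times n})$ is regular exactly when every $(\mathbf R+\mathbf D^\top PD)(i)$ is invertible. Equation \eqref{CARE} becomes
\begin{equation}\label{CAREgame}
\left\{\begin{aligned}
&PA+\mathbf A^\top P+\mathbf C^\top PC+\mathbf Q+(PB+\mathbf C^\top PD+\mathbf T)\widehat\Theta+\sum_j\pi_{ij}P(j)=0,\\
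&\widehat\Theta=-(\mathbf R+\mathbf D^\top PD)^{-1}(\mathbf B^\top P+\mathbf D^\top PC+\mathbf S),
\end{aligned}\right.
\end{equation}
where the argument $i$ is suppressed. We can now state the main result.

\begin{thm}\label{thm:game}
Assume (H1) and (H2).
\begin{enumerate}
\item[(i)] Problem (M-GLQ)$^0$ has an open-loop Nash equilibrium at $(x,i)$ if and only if $x\in\ran\Psi^+_{11}(i)$.
\item[(ii)] Problem (M-GLQ) has an open-loop Nash equilibrium for all $(x,i)$ and all inhomogeneous terms if and only if $\fK\ne\emptyset$. In that case, for all data, one equilibrium is generated by an $L^2$-stable affine feedback of $X$ and $2n$ auxiliary states, as in Theorem \ref{thm:dyn}.
\item[(iii)] Let $\Psi\in\fK$. If every $\Psi(i)$ has $2n$ negative eigenvalues, the equilibrium is unique for all data. Moreover, $P=\Psi^+_{21}(\Psi^+_{11})^{-1}$ is the only strongly stabilizing solution of \eqref{CAREgame}, and the equilibrium is
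\[
u=\widehat\Theta(\alpha)X-(\mathbf R+\mathbf D^\top PD)(\alpha)^{-1}\big[\mathbf B(\alpha)^\top\eta+\mathbf D(\alpha)^\top(\zeta+P(\alpha)\sigma)+\rho\big],
\]
with $(\eta,\zeta)$ given by \eqref{eta}.
\item[(iv)] Let $\Psi\in\fK$. If some $\Psi(i)$ has fewer than $2n$ negative eigenvalues, uniqueness fails for all data. If also $L\ge2$, the equilibria always form an infinite-dimensional affine space.
\item[(v)] Suppose that $D_1=0$, $D_2=0$ and every $\mathbf R(i)$ is invertible. Then Problem (M-GLQ)$^0$ has a unique equilibrium at every $(x,i)$ if and only if $\rank\Psi^+(i)=\rank\Psi_{11}^+(i)=n$ for all $i$. If it has at least one equilibrium at every $(x,i)$, then so does Problem (M-GLQ) whenever $e^{\mu t}h\in\LF$ for some $\mu>0$.
\end{enumerate}
\end{thm}

\begin{proof}
The bijection in Lemma \ref{lem:foc} is affine, and $h$ ranges over all of $\LF$ as the inhomogeneous terms vary. So (i) follows from Theorem \ref{thm:V}, and (ii) from Theorems \ref{thm:main} and \ref{thm:dyn}. Part (iii) follows from Theorem \ref{thm:main}(i) and Proposition \ref{prop:ric}, after solving \eqref{alg} for $u$. Part (iv) follows from Theorem \ref{thm:main}; when $L=1$, the single operator $T_1$ has a non-zero kernel. Part (v) follows from (i) and Theorem \ref{thm:hom}.
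\end{proof}

\begin{rem}\label{rem:explicit}
Suppose that $W$ is absent, as in \cite{WLZ}, and that every $\mathbf R(i)$ is invertible. Put
\[
M=\begin{pmatrix}A-B\mathbf R^{-1}\mathbf S&-B\mathbf R^{-1}\mathbf B^\top\\
-\mathbf Q+\mathbf T\mathbf R^{-1}\mathbf S&-\mathbf A^\top+\mathbf T\mathbf R^{-1}\mathbf B^\top\end{pmatrix},
\qquad E=\begin{pmatrix}I_n\\0\end{pmatrix}.
\]
When $h'=0$, eliminating $u'$ shows that the entries of $J\kappa'$ are $\tilde w$, $-M(i)^\top\tilde w-\sum_{j\in\cS_i}\pi_{ij}E\gamma_j'$ and $\tilde w+E\gamma_j'$. Hence $\Psi\in\fK$ if and only if, for all $i$, $\Psi_{11}(i)>0$ and
\begin{equation}\label{LMI}
\begin{pmatrix}
M(i)\Psi(i)+\Psi(i)M(i)^\top-\sum_{j\in\cS}\pi_{ij}\Psi(j)&\big(\pi_{ij}[\Psi(i)-\Psi(j)]E\big)_{j\in\cS_i}\\[2pt]
*&-\diag\big(\pi_{ij}\Psi_{11}(j)\big)_{j\in\cS_i}
\end{pmatrix}<0,
\end{equation}
where $*$ is determined by symmetry.

For $L=1$ this reads $M\Psi+\Psi M^\top<0$. Suppose that $M$ has no eigenvalue on the imaginary axis and that its stable subspace projects onto the state space. Let $\Psi_s,\Psi_u\ge0$ be Lyapunov matrices for $M$ on its stable subspace and for $-M$ on the unstable subspace of $M$. Then $c\Psi_s-\Psi_u\in\fK$ for large $c$. The eigenvalue condition holds exactly when the stable subspace has dimension $n$, in agreement with the deterministic theory.
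\end{rem}

\section{Examples}\label{sec:ex}

In all three examples $W$ is absent, the state and the controls are scalar, and (H1) and (H2) hold. In the first two, $\cS=\{1,2\}$, $\pi_{12}=\pi_{21}=\pi$, and
\[
\dot X=-X+\mathbf 1_{\{\alpha=1\}}u_1+\mathbf 1_{\{\alpha=2\}}u_2+b .
\]
Thus the players take turns at the controls. A \emph{frozen game} is the deterministic game obtained by fixing the regime. We display only the quadratic parts of the costs.

\begin{exmp}[Switching destroys uniqueness]
Let $\pi=1$ and $J_k^0=\E\int_0^\infty(Q^k(\alpha)X^2+u_k^2)\,dt$, where $Q^k(i)=1$ for $i=k$ and $Q^k(i)=43$ otherwise. We compute $M(1)$ and choose $\Psi(1)$ as follows:
\[
M(1)=\begin{pmatrix}-1&-1&0\\-1&1&0\\-43&0&1\end{pmatrix},\qquad
\Psi(1)=\begin{pmatrix}3&6&27\\6&16&45\\27&45&272\end{pmatrix}.
\]
The matrices $M(2)$ and $\Psi(2)$ are obtained by exchanging the last two coordinates. The eigenvalues of $M(i)$ are $\pm\sqrt2$ and $1$, and the stable eigenvector has a non-zero first entry. By Remark \ref{rem:explicit}, each frozen game has a unique equilibrium for all data.

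For $i=1$, the Schur complement of the last diagonal entry in \eqref{LMI} is
\[
-\begin{pmatrix}18&40&153\\40&89&342\\153&342&1375\end{pmatrix}.
\]
The matrix after the minus sign has leading principal minors $18$, $2$ and $77$. By symmetry, $\Psi\in\fK$. The leading principal minors of $\Psi(1)$ are $3$, $12$ and $105$, so it has no negative eigenvalue. By Theorem \ref{thm:game}(iv), the switching game has an infinite-dimensional family of equilibria for all data. This happens although \eqref{CAREgame} has the stabilizing solution $P(1)=(2,9)^\top$, $P(2)=(9,2)^\top$.
\end{exmp}

\begin{exmp}[Switching destroys existence]
Take the positive definite costs
\[
J_1^0=\E\int_0^\infty\big[2(X+5u_2)^2+u_1^2+u_2^2\big]dt,\qquad
J_2^0=\E\int_0^\infty\big[2(2X-u_1)^2+u_1^2+u_2^2\big]dt .
\]
Then
\[
M(1)=\begin{pmatrix}-1&-1&0\\-2&1&0\\-8&-4&1\end{pmatrix},\qquad
M(2)=\begin{pmatrix}-1&0&-1\\-2&1&10\\-8&0&1\end{pmatrix}.
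\]
The eigenvalues are $\pm\sqrt3,1$ and $\pm3,1$, respectively, and the stable eigenvectors have non-zero first entries. Again each frozen game has a unique equilibrium for all data.

The average $\bar M=(M(1)+M(2))/2$ has characteristic polynomial $\mu^3-\mu^2+4\mu-2$. By the Routh--Hurwitz test, all its roots have positive real part. Choose $N>0$ with $\bar M^\top N+N\bar M=I$, and put
\[
G_i=M(i)^\top N+NM(i)-I,\qquad\Phi(i)=N+\frac{G_i}{2\pi}.
\]
Note that $G_1=-G_2$. With $j\ne i$ and $\hat\gamma=(0,\gamma_j)$,
\[
\cL_i^H[\Phi](\theta,\gamma,0)=\big(1+O(\pi^{-1})\big)|w|^2-2\ip{G_iw}{\hat\gamma}+\pi\ip{\Phi(j)\hat\gamma}{\hat\gamma}.
\]
For large $\pi$, this form is positive definite and $\Phi(i)>0$. Then \eqref{ito} forces $V(i)=\{0\}$. So for all sufficiently large switching rates, Problem (M-GLQ)$^0$ has no open-loop Nash equilibrium at any $x\ne0$.
\end{exmp}

\begin{exmp}[Equilibria without a stabilizing Riccati solution]\label{ex:3}
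This phenomenon is already known in the deterministic theory \cite{Eng05}. Let $L=1$, $\dot X=u_1+u_2+b$, and
\[
J_1^0=\int_0^\infty(u_1^2+2Xu_2)\,dt,\qquad J_2^0=\int_0^\infty(X^2+u_2^2-2Xu_1)\,dt .
\]
Then
\[
M=\begin{pmatrix}0&-1&-1\\0&0&1\\-1&-1&0\end{pmatrix}
\]
has characteristic polynomial $\mu^3-1$. Its stable subspace is a plane. This plane differs from $\{x=0\}$, which is not invariant. Hence $\fK\ne\emptyset$ and equilibria exist for all data. A stabilizing solution of \eqref{CAREgame} would make $(1,P^\top)^\top$ an eigenvector of $M$ with a negative real eigenvalue, and there is none. So the existence criterion in Theorem \ref{thm:game}(ii) cannot be replaced by the existence of a stabilizing solution of the CAREs.
\end{exmp}

\end{document}
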